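\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\xs}{\mathbf{x}^\star}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\renewcommand{\gg}{\mathbf{g}}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\dist}{dist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}{Assumption}

\title{The (Stochastic) Gradient Method Without Convexity:\\
Tight Trade-offs Between Gradients, Function Values\\ and Random Bits}
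\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stich's analysis of SGD on $\mu$-convex, $(L,\sigma)$-smooth problems uses convexity only to bound the function value at the average iterate. Without convexity one can instead evaluate the objective at all $T$ iterates, or draw one of them with $\log_2T$ random bits. We show that no method keeps the rate with substantially less, and we determine the whole trade-off. With $T$ gradients, $k$ function values and $b$ random bits, the optimal rate depends on $k$ and $b$ only through $m=\min\{2^b(k+1),T\}$. For $\mu>0$ and large $T$ it is
$\frac{\sigma^2}{\mu T}\bigl[(\frac{T}{m})^{1/4}+(\frac{L}{\mu m})^{1/3}\bigr]$.
The lower bound holds for exact gradients. A restarted version of SGD matches it up to constants if the noise has bounded variance, and up to logarithmic factors in general. We also show that keeping the rate with failure probability $p$ takes $\Omega(\min\{\log\frac1p,T\})$ function values, for any finite number of random bits.
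\end{abstract}

\section{Introduction}

Our task is to approximate
\begin{align*}
f^\star:=\min_{\xx\in\R^d}f(\xx)
\end{align*}
for a continuously differentiable function $f$ that need not be convex. A method may query any point $\xx$ and receives a stochastic gradient $\gg$. Let $\cF$ denote the history before the answer. We impose the three assumptions of \citet{Stich}, at every point that can be queried.

\begin{assumption}[Unbiasedness]\label{a1}
$\E[\gg\mid\cF]=\nabla f(\xx)$.
\end{assumption}
\begin{assumption}[$(L,\sigma)$-smoothness]\label{a2}
For constants $L>0$ and $\sigma\ge0$,
\begin{align*}
\E[\norm{\gg}^2\mid\cF]\le 2L(f(\xx)-f^\star)+\sigma^2\,.
\end{align*}
\end{assumption}
\begin{assumption}[$\mu$-convexity]\label{a3}
For a constant $\mu\ge0$ and a minimizer $\xs$,
\begin{align*}
\lin{\nabla f(\xx),\xx-\xs}\ge f(\xx)-f^\star+\frac\mu2\norm{\xx-\xs}^2\,,\qquad\forall\xx\in\R^d\,.
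\end{align*}
\end{assumption}

\noindent We say that the oracle has \emph{bounded variance} if, in addition, $\E[\norm{\gg-\nabla f(\xx)}^2\mid\cF]\le\sigma^2$. This includes exact gradients.

Let $\norm{\xx_0-\xs}\le R$. From these assumptions alone, Stich shows that a weighted average of the errors $\E f(\xx_t)-f^\star$ of stochastic gradient descent (SGD) is
\begin{align}\label{eq:stich}
\cO\left(\min\left\{LR^2\exp\Bigl[-\frac{\mu T}{4L}\Bigr]+\frac{\sigma^2}{\mu T}\,,\ \frac{LR^2}{T}+\frac{\sigma R}{\sqrt T}\right\}\right).
\end{align}
He also assumes that $f$ is convex, and uses this once, to transfer the bound to the average iterate by Jensen's inequality. He suggests extending the result to larger function classes. We ask what must take the place of Jensen's inequality when only Assumptions~\ref{a1}--\ref{a3} remain.

A \emph{$(T,k,b)$-method} knows $L,\mu,\sigma,R$ and $\xx_0$. It reads $b$ uniformly random bits, makes at most $T$ gradient queries and at most $k$ exact evaluations of $f$, and returns a point $\hat\xx$. The queries may be chosen adaptively and in any order. Neither they nor $\hat\xx$ are restricted to a span.

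\subsection{Contribution}

Let $m:=\min\{2^b(k+1),T\}$ and define
\begin{align*}
\Phi_m(r):=\frac{Lr^2}{(mT^2)^{1/3}}+\Bigl(\frac{L\sigma^2r^4}{mT}\Bigr)^{1/3}+\frac{\sigma r}{(mT)^{1/4}}\,,\qquad
R_c:=\min\Bigl\{R,\ Re^{-c\mu T/L}+\frac{\sigma}{\mu\sqrt T}\Bigr\}\,,
\end{align*}
with $R_c:=R$ if $\mu=0$. We prove that for $L\ge256\mu$ and large $d$, the worst-case error of the best $(T,k,b)$-method satisfies\footnote{The symbols $\cO,\Omega,\Theta$ hide absolute constants, and $\tilde\cO$ also hides a factor $\log^3(2T)$.}
\begin{align*}
\Omega\bigl(\Phi_m(R_{512})\bigr)\ \le\ \E f(\hat\xx)-f^\star\ \le\ \tilde\cO\bigl(\Phi_m(R_{1/32})\bigr)
\end{align*}
(Theorem~\ref{thm:main}). The logarithm disappears under bounded variance. The two sides then differ only in absolute constants, one of which is in the exponent.

At $m=T$ we have $\Phi_T(r)=\Theta(Lr^2/T+\sigma r/\sqrt T)$, the rate of SGD started at distance $r$. In general $\Phi_m\ge(T/m)^{1/4}\Phi_T$. So the polynomial rates in~\eqref{eq:stich} survive without convexity exactly when $2^b(k+1)=\Omega(T)$. This takes $\Omega(T)$ function values if there is no randomness, and $\log_2T-\cO(1)$ bits if there are no function values. Along the whole trade-off, one more bit is worth as much as twice the number of function values.

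For guarantees with high probability the two resources are no longer interchangeable. However large $b$ is, failure probability $p$ requires $k+1=\Omega(\min\{\log\frac1p,T\})$ (Theorem~\ref{thm:conf}).

\subsection{Related Work}

Assumption~\ref{a3} is known as star-convexity for $\mu=0$ \citep{NP} and as quasi-strong convexity for $\mu>0$ \citep{NNG}. It is a case of quasar-convexity \citep{HSS}. For such functions, \citet{Jin} and \citet{GSL} analyze a randomly drawn iterate of SGD, which is the endpoint $m=T$ of our trade-off. Drawing an iterate, and testing several draws to raise the confidence, is the approach of \citet{GL}. The classical lower bounds \citep{NY} use convex functions, for which~\eqref{eq:stich} holds with $k=b=0$. They therefore cannot detect the dependence on $m$.

\citet[Example~1.5]{LV} show that deterministic methods fail on star-convex functions whose gradients may be exponentially large. Assumption~\ref{a2} excludes such examples. For Goldstein stationary points of general Lipschitz functions, \citet{JKLSZ} show that deterministic methods have no dimension-free rate, and no finite guarantee at all without function values. \citet{Kor} and \citet{DY} strengthen the first statement to exponential lower bounds. In our setting dimension-free rates always exist, and the question is how they improve with each further function value or bit. We know of no earlier bound that quantifies this.

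We borrow several tools. The lower bound uses a resisting oracle with fresh orthogonal directions \citep{NY}, homogeneous extension from the minimizer \citep{LV}, and small patches around the query points \citep{JKLSZ}. The method looks for a cluster of points with a small average gradient, as in \citet{Gold} and \citet{CMO}. It pulls SGD back towards its starting point, as Lookahead does \citep{ZLHB,PXC}, and it selects among clusters by median elimination \citep{EMM}.

\section{Motivating Examples}

The first example shows how large the class is. The others spell out the rate under bounded variance.

\paragraph{Example 1 (A Non-convex Family).}
Let $f(\xx)=\frac12\norm{\xx}^2\,\omega(\xx/\norm{\xx})$, where $\omega\ge\mu>0$ is a $C^1$ function on the unit sphere. Since $\lin{\nabla f(\xx),\xx}=2f(\xx)$, Assumption~\ref{a3} holds. Exact gradients satisfy Assumption~\ref{a2} with $\sigma=0$ whenever $\omega+\norm{\nabla\omega}^2/(4\omega)\le L$. No second derivative of $\omega$ is constrained.

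\paragraph{Example 2 (Exact Gradients, $\sigma=0$).}
The optimal error is of order $\frac{LR^2}{m^{1/3}T^{2/3}}\exp[-\Theta(\frac{\mu T}{L})]$. If the gradient were $L$-Lipschitz, gradient descent would be monotone and its last iterate would attain~\eqref{eq:stich}. So one can relax smoothness to Assumption~\ref{a2}, or convexity to Assumption~\ref{a3}, and keep~\eqref{eq:stich} at $k=b=0$. One cannot relax both.

\paragraph{Example 3 (Bounded Gradients).}
For $\mu=0$ and $LR\le\sigma$ the last term of $\Phi_m$ dominates. For small $\epsilon$, the accuracy $\epsilon\sigma R$ costs
\begin{align*}
T=\Theta\Bigl(\frac1{\epsilon^2}+\frac{1}{2^b(k+1)\,\epsilon^4}\Bigr)\quad\text{gradients.}
\end{align*}

\paragraph{Example 4 (The Statistical Regime).}
Let $\mu>0$, $T\ge L/\mu$ and $Re^{-\mu T/(32L)}\le\frac{\sigma}{\mu\sqrt T}\le R$. Then the optimal error is
\begin{align*}
\Theta\left(\frac{\sigma^2}{\mu T}\left[\Bigl(\frac Tm\Bigr)^{1/4}+\Bigl(\frac{L}{\mu m}\Bigr)^{1/3}\right]\right).
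\end{align*}
Thus the condition number, which is absent from the statistical term of~\eqref{eq:stich}, comes back for small $m$.

\section{Lower Bound Part I---Answering the Queries}\label{sec:game}

We run the method for all $2^b$ bit strings at once and answer with a new direction in each round. Every point at which a run evaluates $f$, or which it returns, will lie on a plateau of height $\varepsilon$. Assumption~\ref{a3} permits such a plateau only if all gradients near it have inner product at least $\varepsilon$ with $\xx-\xs$. We make nearby answers share a window of $n$ directions, so that moving $\xs$ along this one window pays for the whole plateau.

\paragraph{Parameters.}
Let $\xx_0=0$, $L\ge256\mu$ and $d\ge2^b(T+k+1)+T+1$. Fix an integer $n\in[1,T]$, a number $N\ge1$, a radius $\bar R\in(0,R]$ and a number $a\in[\frac1{2T},\frac12]$ such that
\begin{align}\label{eq:hyp}
a\ge128\mu/L\qquad\text{or}\qquad256\mu^2\bar R^2\le a\sigma^2\,.
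\end{align}
Define
\begin{gather*}
r_t:=\frac{\bar R}2(1-a)^{\frac{t-1}2},\quad \delta_t:=\sqrt a\,r_t,\quad r:=r_{T+1},\quad \delta:=\frac r{\sqrt{2T}},\quad \rho:=\frac{\delta\sqrt n}2,\quad \xi:=\frac{\rho r}{10\bar R},\\
\nu:=\max\Bigl\{\frac{aL}{32},4\mu\Bigr\},\qquad G:=\frac{L\delta+\sigma}{24},\qquad
\varepsilon:=\min\Bigl\{\frac{Gr}{\sqrt N},\ \frac{L\xi^2+\sigma\xi}{16}\Bigr\}.
\end{gather*}
Then $r_t^2=r^2+\sum_{j=t}^T\delta_j^2$, $\delta\le\delta_t$, $\rho\le r\le\bar R/2$ and $0<\nu\le L/64$. Since $\xi\le\delta\sqrt n/40$, we also have $\varepsilon\le G\delta n/2$.

\paragraph{The Oracle.}
There are rounds $t=1,\dots,T+1$. At the start of round $t$, orthonormal vectors $\ee_1,\dots,\ee_{t-1}$ have been chosen, and we put $\cc_t:=\sum_{j<t}\delta_j\ee_j$. Each run proceeds until it submits its $t$-th gradient query or its output. Any value query $\xx$ on the way is answered with
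\begin{align}\label{eq:value}
\nu\bigl(\norm{\xx-\cc_t}^2+r_t^2\bigr)+\varepsilon\,.
\end{align}
We then choose a unit vector $\ee_t$ orthogonal to $\ee_1,\dots,\ee_{t-1}$ and to all points submitted so far by all runs. The bound on $d$ makes this possible. We write $\ww:=\ee_{T+1}$ and $H:=\ww^\perp$. All submitted points lie in $H$.

Let $\Pi_j$ be the projection onto the span of $\ee_j,\dots,\ee_T$, with $\Pi_{T+1}=0$, and let
\begin{align*}
\iota(\xx,\rho'):=\min\{j\ge1:\norm{\Pi_j\xx}\le\rho'\}\,.
\end{align*}
A point submitted in round $t$ has $\Pi_t\xx=0$. So its index is at most $t$ and is already determined in that round.

It remains to answer the gradient queries of round $t\le T$. A repeated query gets its old answer. For a new query $\xx$, let $S:=\{j:\iota(\xx,2\rho)\le j<t\}$, truncated to its first $n^2$ elements if it has more. We answer $\gg=\gg'+\gg''$, where
\begin{align*}
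\gg':=4\nu\Bigl(\xx-\cc_t-\frac{r_t^2}{\delta_t}\ee_t\Bigr),\qquad
\gg'':=\begin{cases}-G\bigl(\ee_t+\frac1n\sum_{j\in S}\ee_j\bigr)&\text{if }\norm\xx<2\bar R,\\[2pt] G\,\xx/\norm\xx&\text{otherwise.}\end{cases}
\end{align*}

\paragraph{The Minimizer.}
The value queries and the output of a run are its \emph{marked} points. The \emph{window} of a marked point $\yy$ is $\{j\le T:\iota(\yy,\rho)\le j<\iota(\yy,\rho)+n\}$. We call a set $\cR$ of runs \emph{affordable} if the union $U$ of the windows of their marked points has at most $N$ elements. For such a set, let
\begin{align*}
\uu:=\frac r{\sqrt N}\sum_{j\in U}\ee_j,\qquad \xs:=\cc_{T+1}+r\ww+\uu,\qquad
q(\xx):=\norm{\mathbf A(\xx-\xs)}^2,\quad \mathbf A:=\mathbf I-\frac{\uu\ww^\top}{r}\,.
\end{align*}
Then $\norm\uu\le r$ and $\norm\xs\le r_1+r\le\bar R$. The matrix $\mathbf A$ fixes $H$ and maps $\xs$ to $\cc_{T+1}+r\ww$. It therefore hides $\uu$ from the function values:
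\begin{align}\label{eq:q}
q(\xx)=\norm{\xx-\cc_t}^2+r_t^2\qquad\text{for every $\xx$ submitted in round $t$.}
\end{align}
Finally, let $P$ consist of the marked points of the runs in $\cR$ and of all $\yy\in H$ with $\norm\yy\ge3\bar R$.

\begin{lemma}\label{lem:answers}
If $\cR$ is affordable, then every gradient query $\xx$ and its answer $\gg$ satisfy
\begin{align*}
\norm\gg^2\le\tfrac32L\nu q(\xx)+\sigma^2\,,\qquad
\lin{\gg,\xx-\xs}\ge2\nu q(\xx)+\varepsilon\cdot\mathbf 1\{\dist(\xx,P)<\rho\}\,.
\end{align*}
\end{lemma}
\begin{proof}
Let $t$ be the round in which $\xx$ was first a gradient query. Write $q=q(\xx)$ and $u_j=\lin{\uu,\ee_j}\ge0$.

We have $\norm{\gg'}^2=16\nu^2(\norm{\xx-\cc_t}^2+r_t^2/a)$. If $\nu=aL/32$, this is at most $\frac12L\nu q$ by~\eqref{eq:q}. Otherwise $\nu=4\mu$ and the second condition in~\eqref{eq:hyp} holds, so it is at most $\frac14L\nu q+\frac14\sigma^2$. Further, $\norm{\gg''}^2\le2G^2$ and $L^2\delta^2\le aL^2r^2\le32L\nu q$. Hence
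\begin{align*}
\norm\gg^2\le2\norm{\gg'}^2+4G^2\le L\nu q+\frac{\sigma^2}2+\frac{L^2\delta^2+\sigma^2}{72}\le\frac32L\nu q+\sigma^2\,.
\end{align*}

The vector $\xx-\cc_t$ is orthogonal to $\ee_t,\dots,\ee_{T+1}$, and $\norm\uu\le r_t$. This gives
\begin{align*}
\lin{\gg',\xx-\xs}=4\nu\Bigl(\norm{\xx-\cc_t}^2-\lin{\xx-\cc_t,\uu}+\frac{r_t^2}{\delta_t}(\delta_t+u_t)\Bigr)\ge2\nu q\,.
\end{align*}
If $\norm\xx\ge2\bar R$, then $\lin{\gg'',\xx-\xs}\ge G\bar R\ge\varepsilon$ and we are done. So let $\norm\xx<2\bar R$. By the definition of $S$,
$\sum_{j\in S}\lin{\xx,\ee_j}\le2\rho\sqrt{|S|}=\delta\sqrt{n|S|}\le\frac\delta2(n+|S|)$. Therefore
\begin{align}\label{eq:margin}
\frac1G\lin{\gg'',\xx-\xs}=\delta_t+u_t+\frac1n\sum_{j\in S}\bigl(\delta_j+u_j-\lin{\xx,\ee_j}\bigr)
\ge\frac{\delta|S|}{2n}+u_t+\frac1n\sum_{j\in S}u_j\ge0\,.
\end{align}
Suppose now that $\dist(\xx,P)<\rho$. Then $\norm{\xx-\yy}<\rho$ for a marked point $\yy\in P$. From $\Pi_t\xx=0$ and the triangle inequality we get $\iota(\xx,2\rho)\le\iota(\yy,\rho)\le t$. There are three cases.
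\begin{itemize}
\item If $t$ lies in the window of $\yy$, then $u_t=r/\sqrt N$.
\item If $S$ was truncated, then $\frac{\delta|S|}{2n}=\delta n/2$.
\item Otherwise the window of $\yy$ has $n$ elements and lies in $S$, so $\frac1n\sum_{j\in S}u_j\ge r/\sqrt N$.
\end{itemize}
In each case~\eqref{eq:margin} gives $\lin{\gg'',\xx-\xs}\ge\varepsilon$.
\end{proof}

\section{Lower Bound Part II---Building the Function}

We call a triple $(\xx,y,\gg)$ \emph{strictly admissible} if
\begin{align*}
y>0\,,\qquad\norm\gg^2<2Ly+\sigma^2\,,\qquad\lin{\gg,\xx-\xs}>y+\tfrac\mu2\norm{\xx-\xs}^2\,.
\end{align*}
We call a $C^1$ function $f$ strictly admissible if $f(\xs)=0$ and $(\xx,f(\xx),\nabla f(\xx))$ is strictly admissible for all $\xx\ne\xs$. Such a function has $f^\star=0$ and satisfies Assumptions~\ref{a1}--\ref{a3} with exact gradients. The next lemma, proved in Appendix~\ref{app:patch}, lets us prescribe finitely many gradients.

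\begin{lemma}\label{lem:patch}
Let $f_0$ be strictly admissible and let $X\subset\R^d$ be finite. Let $\xx_1,\dots,\xx_\ell\in X$ be distinct, and let each $(\xx_i,f_0(\xx_i),\gg_i)$ be strictly admissible. Then there is a strictly admissible $f$ with $f=f_0$ on $X$ and $\nabla f(\xx_i)=\gg_i$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:function}
If $\cR$ is affordable, then there is a strictly admissible $f$ on which every run in $\cR$ returns a point with $f(\hat\xx)\ge\varepsilon$. With $\alpha:=L\bar R^2/T$ and $\beta:=\sigma\bar R/\sqrt T$,
\begin{align}\label{eq:eps}
\varepsilon=\Omega\Bigl(e^{-4aT}\min\bigl\{(\alpha+\beta)\sqrt{T/N},\ \alpha n+\beta\sqrt n\bigr\}\Bigr)\,.
\end{align}
\end{lemma}
\begin{proof}
\emph{The plateaus.} On $H$, convolve $\min\{1,\max\{0,\frac32-\frac2\rho\dist(\cdot,P)\}\}$ with a smooth density supported in the ball of radius $\rho/4$. The result $\chi\colon H\to[0,1]$ is smooth, equals $1$ on $P$, vanishes at distance at least $\rho$ from $P$, and has $\norm{\nabla\chi}\le2/\rho$.

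Let $\lambda(\xx):=\lin{\xs-\xx,\ww}/r$. Where $\lambda>0$, put
\begin{align*}
\pi(\xx):=\xs+\frac{\xx-\xs}{\lambda(\xx)}\in H\,,\qquad\psi(\xx):=\lambda(\xx)\chi(\pi(\xx))\,,
\end{align*}
and put $\psi:=0$ elsewhere. Then $\psi=\chi$ on $H$, and $\psi$ is positively homogeneous of degree one in $\xx-\xs$. Where $\lambda>0$,
\begin{align*}
\nabla\psi=\nabla\chi(\pi)-\bigl(\chi(\pi)-\lin{\nabla\chi(\pi),\pi-\xs}\bigr)\frac{\ww}r\,.
\end{align*}
As $\nabla\chi(\pi)=0$ for $\norm\pi\ge3\bar R$, we obtain $\norm{\nabla\psi}\le\frac2\rho+\frac1r\bigl(1+\frac{8\bar R}\rho\bigr)\le\frac{10\bar R}{\rho r}=\frac1\xi$.

For $s\ge0$ let $\phi(s):=2s^2/(1+s)$. It satisfies $\phi(1)=1$, $s\phi'(s)\ge\phi(s)$ and $\phi'(s)^2\le\min\{4,8\phi(s)\}$. Define $h:=\varepsilon\,\phi\circ\psi$. This function is $C^1$, also across $\{\lambda=0\}$, because $0\le\psi\le\max\{\lambda,0\}$, $\nabla\psi$ is bounded and $\phi(0)=\phi'(0)=0$. Moreover,
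\begin{align}\label{eq:h}
\lin{\nabla h,\xx-\xs}=\varepsilon\psi\,\phi'(\psi)\ge h\,,\qquad
\norm{\nabla h}^2\le\frac{\min\{4\varepsilon^2,8\varepsilon h\}}{\xi^2}\le Lh+\frac{\sigma^2}2\,.
\end{align}
The last step uses that $\varepsilon\le L\xi^2/8$ or $\varepsilon\le\sigma\xi/8$.

\emph{The function.} Let $f_0:=\nu q+h$. Both $\mathbf A$ and $\mathbf A^{-1}=\mathbf I+\uu\ww^\top/r$ have norm at most $2$. Thus $\norm{\nabla q}^2\le16q$ and $\frac\mu2\norm{\xx-\xs}^2\le2\mu q\le\frac12\nu q$. With~\eqref{eq:h},
\begin{align*}
\lin{\nabla f_0,\xx-\xs}\ge2\nu q+h\,,\qquad
\norm{\nabla f_0}^2\le32\nu^2q+2\norm{\nabla h}^2\le\tfrac12L\nu q+2Lh+\sigma^2\,.
\end{align*}
Since $q>0$ away from $\xs$, the function $f_0$ is strictly admissible.

On $H$ we have $h\le\varepsilon\cdot\mathbf 1\{\dist(\cdot,P)<\rho\}$. So Lemma~\ref{lem:answers} shows that $(\xx,f_0(\xx),\gg)$ is strictly admissible for every gradient query $\xx$ with answer $\gg$. On $P$ we have $h=\varepsilon$. By~\eqref{eq:q}, $f_0$ then agrees with all values~\eqref{eq:value} given to runs in $\cR$. Apply Lemma~\ref{lem:patch}, with $X$ the set of all submitted points. On the resulting $f$, each run in $\cR$ receives the same answers as in Section~\ref{sec:game}. It therefore returns the same point, and $f\ge\varepsilon$ there.

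Finally, $\vartheta:=r/\bar R\ge\frac12e^{-aT}$, as $1-a\ge e^{-2a}$. We have $Gr=\Omega(\vartheta^2(\alpha+\beta)\sqrt T)$ and $\xi=\Theta(\vartheta^2\bar R\sqrt{n/T})$, which gives~\eqref{eq:eps}.
\end{proof}

\section{Convergence Analysis Part I---A Recursion for Restarted SGD}

From now on we normalize $f^\star=0$; the method does not use this value. Expanding the square shows that an SGD step $\yy_{t+1}=\yy_t-\gamma\gg_t$ with $\gamma\le\frac1{2L}$ satisfies \citep[Lemma~1]{Stich}
\begin{align}\label{eq:step}
\E\norm{\yy_{t+1}-\xs}^2\le(1-\mu\gamma)\E\norm{\yy_t-\xs}^2-\gamma\E f(\yy_t)+\gamma^2\sigma^2\,.
\end{align}
This needs only Assumptions~\ref{a1}--\ref{a3}. Our goal is a recursion of the same form in which one candidate point stands for many steps.

Assumptions~\ref{a1} and~\ref{a2} give $\norm{\nabla f}^2\le2Lf+\sigma^2$. Hence $\sqrt{2Lf+\sigma^2}$ is $L$-Lipschitz (for $\sigma=0$, take a limit). Integrating along a segment yields
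\begin{align}\label{eq:growth}
f(\xx)\le f(\yy)+\sqrt{2Lf(\yy)+\sigma^2}\,\norm{\xx-\yy}+\tfrac L2\norm{\xx-\yy}^2\le2f(\yy)+L\norm{\xx-\yy}^2+\sigma\norm{\xx-\yy}\,.
\end{align}
In particular, all expectations below are finite.

We restart from the point
\begin{align*}
\mix(\yy_0,\dots,\yy_n):=\frac13\Bigl(\yy_0+\frac1n\sum_{t=0}^{n-1}\yy_t+\yy_n\Bigr)\,.
\end{align*}
The squared distance of this point $\bar\yy$ to $\xs$ equals the corresponding weighted average of the $\norm{\yy_t-\xs}^2$, minus the weighted variance $V$ of the $\yy_t$. Writing $V$ through pairwise distances, and through distances to the mean, gives
\begin{align}\label{eq:var}
V\ge\frac1{9n}\sum_{t<n}\norm{\yy_t-\yy_0}^2+\frac19\norm{\yy_n-\yy_0}^2\,,\qquad
V\ge\frac1{3n}\sum_{t<n}\norm{\yy_t-\bar\yy}^2\,.
\end{align}

\paragraph{Blocks.}
A \emph{block} started at $\zz$ makes $n$ SGD steps with stepsize $\gamma\le\frac1{2L}$ from $\yy_0=\zz$, and ends at $\zz':=\mix(\yy_0,\dots,\yy_n)$. Put $\Gamma:=n\gamma$, $\zeta:=n\gamma^2\sigma^2$ and
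\begin{align*}
F:=\frac1n\sum_{t<n}f(\yy_t)\,,\qquad D:=\frac1n\sum_{t<n}\norm{\yy_t-\zz}^2\,,\qquad\vv:=\frac1n\sum_{t<n}\nabla f(\yy_t)\,.
\end{align*}
A block with large $D$ or $\norm\vv$ makes extra progress. A block in which both are small has a good starting point.

\begin{lemma}\label{lem:block}
Every block satisfies
\begin{align}
\E\norm{\zz'-\xs}^2&\le\E\norm{\zz-\xs}^2-\tfrac1{18}\E\bigl[\Gamma F+D+\Gamma^2\norm\vv^2\bigr]+2\zeta\,,\label{eq:block}\\
f(\zz)&\le4\lin{\vv,\zz-\xs}+5\bigl(LD+\sigma\sqrt D\bigr)\,.\label{eq:cert}
\end{align}
\end{lemma}
\begin{proof}
By~\eqref{eq:step} and the first bound in~\eqref{eq:var},
\begin{align*}
\E\norm{\zz'-\xs}^2\le\E\norm{\zz-\xs}^2+\zeta-\tfrac13\Gamma\E F-\tfrac19\E D-\tfrac19\E\norm{\yy_n-\yy_0}^2\,.
\end{align*}
The vector $\yy_0-\yy_n-\Gamma\vv=\gamma\sum_t(\gg_t-\nabla f(\yy_t))$ is a sum of martingale differences. Its second moment is at most $n\gamma^2(2L\E F+\sigma^2)\le\Gamma\E F+\zeta$. Thus $\E\norm{\yy_n-\yy_0}^2\ge\frac12\Gamma^2\E\norm\vv^2-\Gamma\E F-\zeta$, and~\eqref{eq:block} follows.

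By Assumption~\ref{a3} and Cauchy--Schwarz,
\begin{align*}
F\le\lin{\vv,\zz-\xs}+\sqrt{(2LF+\sigma^2)D}\le\lin{\vv,\zz-\xs}+\tfrac12F+LD+\sigma\sqrt D\,.
\end{align*}
Averaging~\eqref{eq:growth} gives $f(\zz)\le2F+LD+\sigma\sqrt D$. These two bounds imply~\eqref{eq:cert}.
\end{proof}

A \emph{probe} of a finished block draws one new stochastic gradient at each of $\yy_0,\dots,\yy_{n-1}$ and averages them. Given the past, it has mean $\vv$ and variance at most $(\Gamma F+\zeta)/\Gamma^2$. Under bounded variance this improves to $\zeta/\Gamma^2$.

\paragraph{Epochs.}
Let $K$ be a power of two, $\theta:=10^{-5}$ and $\eta:=\theta\sqrt K\,\Gamma$. An \emph{epoch} started at $\zz_0$ has three stages.
\begin{enumerate}
\item Run $K$ blocks in a row. Block $i=0,\dots,K-1$ leads from $\zz_i$ to $\zz_{i+1}$ and has data $F_i,D_i,\vv_i$. Let $\bar\zz:=\mix(\zz_0,\dots,\zz_K)$.
\item Use Lemma~\ref{lem:select} to select a block $I$ with a small score, where the score of block $i$ is
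\begin{align*}
s_i:=\bigl(\norm{\zz_i-\bar\zz}^2+KD_i+K\Gamma^2\norm{\vv_i}^2\bigr)^{1/2}\,.
\end{align*}
The \emph{candidate} of the epoch is $\zz_I$.
\item Let $\hat\vv$ be the average of $K$ new probes of block $I$. End the epoch at $\zz^+:=\bar\zz-\eta\hat\vv$.
\end{enumerate}
With exact gradients the scores are known, and stage~2 can take the smallest. The general case is proved in Appendix~\ref{app:select}.

\begin{lemma}\label{lem:select}
Let $Z:=K\zeta+\E\bigl[\frac1K\sum_is_i^2+\Gamma\sum_iF_i\bigr]$. Without random bits or function values, one can select $I$ with $\E s_I^2\le225Z$. This takes at most $K\log_2^3K$ probes, and at most $6K$ probes under bounded variance.
\end{lemma}

\begin{lemma}\label{lem:epoch}
If $\gamma\le\min\{\frac1{2L},\frac{\sqrt K}{nL}\}$, then
\begin{align}\label{eq:rec}
\E\norm{\zz^+-\xs}^2\le\E\norm{\zz_0-\xs}^2-\frac\eta2\,\E f(\zz_I)+3(K+n)\zeta\,.
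\end{align}
\end{lemma}
\begin{proof}
Sum~\eqref{eq:block} along the epoch and apply the second bound in~\eqref{eq:var} to $\zz_0,\dots,\zz_K$. This gives
\begin{align}\label{eq:zbar}
\E\norm{\bar\zz-\xs}^2\le\E\norm{\zz_0-\xs}^2-\frac{Z-K\zeta}{54}+2K\zeta\le\E\norm{\zz_0-\xs}^2-\frac Z{54}+3K\zeta\,.
\end{align}
The probes of stage~3 are drawn after $I$ is fixed, so
\begin{align*}
\E\norm{\zz^+-\xs}^2=\E\norm{\bar\zz-\xs}^2+2\eta\E\lin{\vv_I,\zz_I-\bar\zz}+\eta^2\E\norm{\hat\vv}^2-2\eta\E\lin{\vv_I,\zz_I-\xs}\,.
\end{align*}
We bound the last three terms.
\begin{itemize}
\item By Young's inequality, $2\eta\lin{\vv_I,\zz_I-\bar\zz}\le\theta s_I^2$.
\item The variance bound for probes gives $\eta^2\E\norm{\hat\vv}^2\le\theta^2\E[s_I^2+\Gamma F_I+\zeta]\le\theta^2(\E s_I^2+Z)$.
\item By~\eqref{eq:cert}, together with $KD_I\le s_I^2$, $\Gamma L\le\sqrt K$ and $\Gamma^2\sigma^2=n\zeta$,
\begin{align*}
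-2\eta\lin{\vv_I,\zz_I-\xs}\le-\tfrac\eta2f(\zz_I)+\tfrac52\theta s_I^2+\tfrac54\theta(s_I^2+n\zeta)\,.
\end{align*}
\end{itemize}
The coefficients of $\E s_I^2$ add up to at most $5\theta$. By Lemma~\ref{lem:select}, $5\theta\E s_I^2+\theta^2Z\le1126\,\theta Z\le Z/54$. Adding~\eqref{eq:zbar} proves the claim.
\end{proof}

\section{Convergence Analysis Part II---Matching the Bounds}

\paragraph{Solving the Recursion.}
Run $M$ epochs from a point whose expected squared distance to $\xs$ is at most $r^2$. Choose
$\gamma:=\min\bigl\{\frac1{2L},\frac{\sqrt K}{nL},\frac{r}{\sigma\sqrt{Mn(K+n)}}\bigr\}$.
Then~\eqref{eq:rec} telescopes, and the average expected error of the $M$ candidates is at most
\begin{align}\label{eq:avg}
\frac{8r^2}{M\eta}=\cO\left(\frac{Lr^2}{M\sqrt K\,n}+\frac{\sigma r}{\sqrt{Mn}}+\frac{Lr^2}{MK}+\frac{\sigma r}{\sqrt{MK}}\right).
\end{align}
The two remaining lemmas are proved in Appendix~\ref{app:tune}. The first supplies both the best block length for the method and the best window length for the lower bound.

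\begin{lemma}\label{lem:balance}
Let $1\le m\le T$, $r>0$, $\alpha=Lr^2/T$ and $\beta=\sigma r/\sqrt T$. There is a real $n^\star\in[1,T/m]$ with
\begin{align*}
(\alpha+\beta)\sqrt{T/(mn^\star)}=\alpha n^\star+\beta\sqrt{n^\star}=\Theta(\Phi_m(r))\,.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:warm}
If $L\ge\mu$, then at most $T/2$ SGD steps yield a point $\xx$ with $\E\norm{\xx-\xs}^2\le32R_{1/32}^2$.
\end{lemma}

\paragraph{The Trade-off.}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $L\ge256\mu$ and $R>0$, let $T\ge1$ and $k,b\ge0$ be integers, and let $m=\min\{2^b(k+1),T\}$.
\begin{enumerate}
\item[(i)] Let $d\ge2^b(T+k+1)+T+1$. For every $(T,k,b)$-method there is an $f$ that satisfies Assumptions~\ref{a1}--\ref{a3} with exact gradients and $\norm{\xx_0-\xs}\le R$, such that for every value of the random bits
\begin{align*}
f(\hat\xx)-f^\star=\Omega\bigl(\Phi_m(R_{512})\bigr)\,.
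\end{align*}
\item[(ii)] In every dimension there is a $(T,k,b)$-method such that Assumptions~\ref{a1}--\ref{a3} and $\norm{\xx_0-\xs}\le R$ imply
\begin{align*}
\E f(\hat\xx)-f^\star=\cO\bigl(\log^3(2T)\,\Phi_m(R_{1/32})\bigr)\,.
\end{align*}
For oracles with bounded variance there is such a method without the logarithmic factor.
\end{enumerate}
\end{theorem}
\begin{proof}
We use throughout that
\begin{align}\label{eq:scale}
\vartheta^2\Phi_m(r)\le\Phi_m(\vartheta r)\le\vartheta\,\Phi_m(r)\qquad\text{for }0\le\vartheta\le1\,.
\end{align}

(i) Given $\bar R$ and $a$, take $n^\star$ from Lemma~\ref{lem:balance} for the radius $\bar R$. Put $n:=\lfloor n^\star\rfloor$ and $N:=mn$. All windows together cover at most $\min\{2^b(k+1)n,T\}\le N$ rounds, so the set of all runs is affordable. Lemma~\ref{lem:function} gives the error $\Omega(e^{-4aT}\Phi_m(\bar R))$. We use two choices that satisfy~\eqref{eq:hyp}.
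\begin{itemize}
\item With $\bar R=R$ and $a=\max\{\frac1{2T},\frac{128\mu}L\}$, the error is $\Omega(\Phi_m(Re^{-512\mu T/L}))$.
\item If $\mu,\sigma>0$, take $\bar R=\min\{R,\frac{\sigma}{23\mu\sqrt T}\}$ and $a=\frac1{2T}$. The error is $\Omega(\Phi_m(\bar R))$.
\end{itemize}
The larger of these radii is at least $R_{512}/24$, which proves (i).

(ii) First apply Lemma~\ref{lem:warm}, and let $r^2:=32R_{1/32}^2$. An epoch with $K\le T$ costs at most $\Lambda Kn$ gradients, where $\Lambda:=2+\log_2^3T$ in general and $\Lambda:=8$ under bounded variance. If $T<2\Lambda$, return the current point. By~\eqref{eq:growth} its expected error is at most $Lr^2+\sigma r\le T\Phi_m(r)\le2\Lambda\Phi_m(r)$.

Otherwise start from the real triple $(M,K,n)=(m,\frac T{mn^\star},n^\star)$. For this triple, the bracket in~\eqref{eq:avg} is the sum of the two equal quantities in Lemma~\ref{lem:balance}. Decrease the entries, keeping each at least $1$, until their product is $\frac T{2\Lambda}$. Then replace $M$ by $\max\{1,M/2\}$ and round all three down to powers of two. The epochs now cost at most $T/2$ gradients, and the product has dropped by a factor of at most $32\Lambda$. Each term of~\eqref{eq:avg} has exponents in $[-1,0]$ in $M$, $K$ and $n$. So the candidates have average expected error $\cO(\Lambda\Phi_m(r))$.

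Finally, split the candidates into $\min\{M,2^b\}$ groups of equal size. This size is at most $\max\{1,\frac{k+1}2\}\le\max\{1,k\}$. Use the random bits to draw a group uniformly, and return its best member. A group of size one needs no evaluation. The expected error is at most the average over all candidates.
\end{proof}

\paragraph{High Probability.}
To defeat only a fraction of the runs we need fewer windows. This gives a bound that does not depend on $b$.

\begin{theorem}\label{thm:conf}
In the setting of Theorem~\ref{thm:main}(i), let $p\in(0,1]$ and $m':=\min\{k+1,T\}$. For every $(T,k,b)$-method there is an $f$ as in that theorem such that, with probability at least $p$,
\begin{align*}
f(\hat\xx)-f^\star=\Omega\Bigl(\min\Bigl\{\Phi_{m'}(R_{512}),\ p^{-\frac1{2(k+1)}}\,\Phi_T(R_{512})\Bigr\}\Bigr)\,.
\end{align*}
\end{theorem}
\begin{proof}
Given $\bar R$ and $a$, take $n:=\lfloor n^\star\rfloor$ from Lemma~\ref{lem:balance} for $m'$ and $\bar R$. Put $\varphi:=p^{1/(k+1)}$ and $N:=2m'n+4\varphi T$. We claim that some affordable set contains at least a fraction $p$ of the runs. If $m'=T$, the set of all runs is affordable. So let $m'=k+1$.

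Cut $\{1,\dots,T+1\}$ into $\ell\le2T/n$ consecutive intervals of length at most $n$. Draw $j:=\min\{\ell,k+\lceil\varphi\ell\rceil\}$ of them uniformly without replacement. Call a run \emph{caught} if the indices $\iota(\yy,\rho)$ of all its marked points lie in drawn intervals. If $j=\ell$, every run is caught. Otherwise, as a run has at most $k+1$ marked points, it is caught with probability at least $\prod_{i=0}^k\frac{j-i}{\ell-i}\ge\varphi^{k+1}=p$. Hence some draw catches at least a fraction $p$ of the runs. Their windows cover at most $2nj\le2n(k+1+\varphi\ell)\le N$ rounds, which proves the claim.

Since $\alpha+\beta\ge\Phi_T(\bar R)/2$, Lemma~\ref{lem:function} gives these runs the error $\Omega\bigl(e^{-4aT}\min\{\Phi_{m'}(\bar R),\varphi^{-1/2}\Phi_T(\bar R)\}\bigr)$. This minimum also obeys~\eqref{eq:scale}, so we conclude with the same two choices of $\bar R$ and $a$ as before.
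\end{proof}

For example, let $\mu=0$ and let the gradients be exact. Since $\Phi_{m'}\ge(T/m')^{1/4}\Phi_T$, the error $\cO(\frac{LR^2}T+\frac{\sigma R}{\sqrt T})$ with failure probability below $p$ requires $k+1=\Omega(\min\{\log\frac1p,T\})$. This order also suffices. By~\eqref{eq:step} and Markov's inequality, half of the iterates of gradient descent with a tuned constant stepsize have such an error. One can then evaluate either all iterates or $\cO(1+\log\frac1p)$ random ones.

\section{Discussion}

Convexity enters Stich's proof in a single step, but its role in the result cannot be taken over by other stepsizes, weights or momentum. Under Assumptions~\ref{a1}--\ref{a3} it must be replaced by function values or random bits, and Theorem~\ref{thm:main} says how many. The lower bounds hold even if $f^\star$ is known. Their proofs use the number of gradient queries in a round only to bound the dimension. They therefore also apply, in larger dimension, to $T$ rounds of parallel gradient queries.

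Some gaps remain. If the variance of the noise grows with $f(\xx)-f^\star$, the bounds differ by a factor $\log^3(2T)$, and we do not know whether it is needed. The constants are not optimized, including those in the exponent and in the condition $L\ge256\mu$. The hard functions live in high dimension, and we give no bound on the Lipschitz constant of their gradients.

Our model also allows only finitely many random bits. A method that draws real random numbers can estimate $f(\xx)-f(\yy)$ without bias from a gradient at a uniform point of the segment. We do not claim Theorem~\ref{thm:conf} for such methods.

\appendix
\section{Technical Lemmas}

\subsection{Prescribing Gradients}\label{app:patch}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
Take a smooth function $\omega$ with $0\le\omega'\le1$ that equals $0$ on $(-\infty,0]$ and $1$ on $[2,\infty)$. For $\tau>0$ let $\omega_\tau(s):=\omega(\tau\ln(\tau/s))$ and $\omega_\tau(0):=1$. This function equals $1$ near $0$, vanishes for $s\ge\tau$, and satisfies $|s\,\omega_\tau'(s)|\le\tau$. With $\mathbf a_i:=\gg_i-\nabla f_0(\xx_i)$, define
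\begin{align*}
f(\xx):=f_0(\xx)+\sum_i\lin{\mathbf a_i,\xx-\xx_i}\,\omega_\tau(\norm{\xx-\xx_i})\,.
\end{align*}
For small $\tau$, the closed balls of radius $\tau$ around the $\xx_i$ are disjoint and contain neither $\xs$ nor another point of $X$. Then $f$ is $C^1$, equals $f_0$ on $X$ and outside the balls, and has $\nabla f(\xx_i)=\gg_i$. In the $i$-th ball,
\begin{align*}
|f(\xx)-f_0(\xx)|\le\tau\norm{\mathbf a_i}\,,\qquad
\bigl\lVert\nabla f(\xx)-\nabla f_0(\xx)-\omega_\tau(\norm{\xx-\xx_i})\,\mathbf a_i\bigr\rVert\le\tau\norm{\mathbf a_i}\,.
\end{align*}
As $\tau\to0$, the triples $(\xx,f(\xx),\nabla f(\xx))$ over this ball therefore approach the compact segment $\{\xx_i\}\times\{f_0(\xx_i)\}\times[\nabla f_0(\xx_i),\gg_i]$ uniformly. The set of strictly admissible triples is convex in the last entry, so it contains this segment. It is also open. Hence $f$ is strictly admissible for small $\tau$.
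\end{proof}

\subsection{Selecting a Block}\label{app:select}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $J:=\log_2K$ and let $B_0$ be the set of all blocks. In step $j=0,\dots,J-1$, probe each $i\in B_j$ exactly $k_j$ times. Replace $\vv_i$ in the score by the average of these probes to get $\tilde s_i$. Let $B_{j+1}$ be the half of $B_j$ with the smallest $\tilde s_i$, breaking ties by index. The last remaining block is $I$.

For a random family $y=(y_i)$ write $\norm y_j:=\bigl(\E\frac1{|B_j|}\sum_{i\in B_j}y_i^2\bigr)^{1/2}$. Let $e_j:=\norm{\tilde s-s}_j$ be the error of step $j$. Keeping the smaller half gives $\norm{\tilde s}_{j+1}\le\norm{\tilde s}_j$, and always $\norm y_{j+1}\le\sqrt2\norm y_j$. By the triangle inequality,
\begin{align*}
\norm s_{j+1}\le\norm{\tilde s}_j+\sqrt2\,e_j\le\norm s_j+(1+\sqrt2)\,e_j\,.
\end{align*}
The score is $\sqrt K\,\Gamma$-Lipschitz in $\vv_i$, and $B_j$ is fixed before the probes of step $j$ are drawn. We distinguish two cases.
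\begin{itemize}
\item In general, take $k_j:=J^22^j$, for a total of $KJ^3$ probes. Extending the sum over $B_j$ to all blocks gives
\begin{align*}
e_j^2\le\frac{2^j}{K}\,\E\sum_{i\in B_0}\frac{K(\Gamma F_i+\zeta)}{k_j}\le\frac Z{J^2}\,,\qquad\text{so}\qquad\sum_je_j\le\sqrt Z\,.
\end{align*}
\item Under bounded variance, take $k_j:=\lceil(3/2)^j\rceil$, for a total of at most $6K$ probes. Then $e_j^2\le K\zeta/k_j\le(2/3)^jZ$, so $\sum_je_j\le5.5\sqrt Z$.
\end{itemize}
Since $\norm s_0\le\sqrt Z$, both cases give $(\E s_I^2)^{1/2}=\norm s_J\le15\sqrt Z$.
\end{proof}

\subsection{Tuning and Warm Start}\label{app:tune}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $\tau:=T/m\ge1$ and $s:=\alpha+\beta$. The difference $s\sqrt{\tau/n}-\alpha n-\beta\sqrt n$ is non-negative at $n=1$ and non-positive at $n=\tau$, so it has a zero $n^\star$. Let $E$ be the common value there. Substituting $n^\star=s^2\tau/E^2$ gives
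\begin{align*}
1=\frac{\alpha s^2\tau}{E^3}+\frac{\beta s\sqrt\tau}{E^2}\,.
\end{align*}
Both summands are at most $1$, and one is at least $\frac12$. Hence
\begin{align*}
E=\Theta\bigl((\alpha s^2\tau)^{1/3}+(\beta s)^{1/2}\tau^{1/4}\bigr)
=\Theta\bigl(\alpha\tau^{1/3}+(\alpha\beta^2\tau)^{1/3}+\beta\tau^{1/4}+(\alpha\beta)^{1/2}\tau^{1/4}\bigr)\,.
\end{align*}
The first three terms add up to $\Phi_m(r)$. The fourth equals $\alpha^{1/4}\bigl((\alpha\beta^2\tau)^{1/3}\bigr)^{3/4}$ and is at most $\Phi_m(r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
If $R_{1/32}=R$ or $T<4$, then $R_{1/32}\ge R/2$ and we take $\xx_0$. Otherwise $\mu>0$, and we use the two-phase schedule of \citet{Stich} with phases of length $T_1:=\lfloor T/4\rfloor\ge T/8$.

By~\eqref{eq:step}, $T_1$ steps of size $\frac1{2L}$ bring the expected squared distance down to at most $W+\frac{\sigma^2}{2\mu L}$, where $W:=R^2e^{-\mu T_1/(2L)}$. Continue with the stepsizes $\frac2{\mu j}$ for $j=\frac{4L}\mu,\frac{4L}\mu+1,\dots$. We claim that before the step with parameter $j$, the expected squared distance is at most $W+\frac{4\sigma^2}{\mu^2j}$. This holds at the start. It is preserved by~\eqref{eq:step}, because $(1-\frac2j)\frac4j+\frac4{j^2}\le\frac4{j+1}$. After $T_1$ such steps the bound is at most
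\begin{align*}
R^2e^{-\mu T/(16L)}+\frac{32\sigma^2}{\mu^2T}\le32R_{1/32}^2\,.&\qedhere
\end{align*}
\end{proof}

\end{document}
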